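# Gradient Clipping with Stale Control Variates: Horizon-Free Convergence, Blow-Up, and a Sharp Speed Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how fast, and for how long, a federated algorithm can move while relying on stale gradients under $(L_0,L_1)$-smoothness. EPISODE++ uses stored gradients both to correct local updates and to decide whether to clip them. Its guarantee requires a step size that shrinks with the horizon $R$, and we prove that this is necessary. On one convex instance, whenever $S<N$ of the $N$ clients participate per round, every fixed step size allowed by that guarantee sends the average gradient norm to infinity almost surely. With two or more local steps, only polylogarithmically many of the first $R$ iterates lie in any given bounded set.

The cause is the stale clipping decision. We show that clipping each corrected step, previously used as an ablation baseline, converges in expectation with parameters independent of $R$ and attains linear speedup in $O(\epsilon^{-2})$ rounds. We also determine its speed limit up to constants. For large heterogeneity $\rho$, the model can safely travel a distance of order $S/(\rho NL_1)$ per round. Beyond this distance, both algorithms can ascend exponentially, whatever the learning rate.

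**Table 1:** The two clipping rules. $A_R$ is the average gradient norm over $R$ rounds, $\eta$ the learning rate, $\gamma$ the clipping radius, and $I$ the number of local steps.

| | EPISODE++ | SCAFFOLDClip |
|---|---|---|
| Largest safe $\eta$ as $R\to\infty$ | $\Omega(1/\log R)$ [1], $O(\log\log R/\log R)$ (Theorem 2) | independent of $R$ (Theorem 1) |
| $\mathbb E A_R$ when tuned for accuracy $\epsilon$ | can exceed $e^R$ (Theorem 2) | at most $\epsilon$ (Corollary 1) |
| Rounds at linear speedup | $\tilde O(\epsilon^{-3})$ [1] | $O(\epsilon^{-2})$ (Corollary 1) |
| Largest safe $\gamma I$ | $O(S/(\rho NL_1))$ (Theorem 3) | $\Theta(S/(\rho NL_1))$ (Theorems 1, 3) |

## 1 Introduction

In Federated Learning (FL) with client subsampling, most of what the server knows is out of date. Control variates [4] exploit this information: each client stores a past gradient, and the stored gradients correct for heterogeneity. Under relaxed smoothness [3], gradients can grow exponentially with distance, so a stored gradient can badly underestimate the current one.

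Crawshaw, Bao and Liu [1] proposed EPISODE++ for this setting. At the start of a round, it uses the average stored gradient to decide whether the whole round is normalized or left unclipped. Their analysis conditions on no stored gradient being older than
$$K=\left\lceil \frac{\log(RN/\delta)}{\log(N/(N-S))}\right\rceil$$
rounds, where $\delta$ controls the failure probability. For $S\ll N$, this is about $(N/S)\log(RN/\delta)$, and the step size is at most of order $1/K$. The simpler rule that clips each corrected step, SCAFFOLDClip, appears only in their experiments.

The factor $K$ looks like the price of a union bound. *Which parts of it are real, and is it safe to let stale gradients decide when to clip?* We find that the two parts of $K$ have different causes. The dependence on $R$ comes from the episodic decision and can be removed by changing that decision. The factor $N/S$ comes from the control variates and affects both rules.

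We make three contributions.

- We prove that SCAFFOLDClip converges in expectation under the assumptions of [1], with $K$ replaced by $N/S$. To our knowledge, this is its first guarantee under relaxed smoothness.
- We prove that EPISODE++ blows up almost surely with the same parameters. The $1/\log R$ step size of [1] is necessary up to a factor $\log\log R$, and its high-probability guarantee has no counterpart in expectation.
- We prove that our condition on the clipping radius is tight, up to an absolute constant, jointly in $N,S,I,\rho$ and $L_1$.

## 2 Related Work

**Federated Learning under Relaxed Smoothness.** CELGC [5] handles homogeneous clients. EPISODE [2] introduced episodic clipping for heterogeneous clients with full participation, and [1] extended it to subsampling. Demidovich et al. [6] analyze local steps and partial participation with random reshuffling. Reisizadeh et al. [7] combine clipping with a periodically refreshed variance-reduced estimator. These results do not cover a table of gradients whose ages are unbounded.

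**Control Variates and Clipping.** SCAFFOLD [4] is well studied for smooth objectives; see [10] for recent sharp rates under Hessian similarity. Our potential function is a Huber version of the one used for nonconvex SAGA [9]. Treating large and small gradients separately is standard in the analysis of clipping [3, 8].

**Lower Bounds.** Clipping without control variates can fail under heterogeneity or multiplicative noise [1, 11, 12, 13]. Theorem 3 borrows from [1] the use of a majority of clients with the wrong sign, and shows that such a majority can also defeat control variates. Theorem 2 sets an exponentially rare event against doubly exponential growth, an idea used in [14] to prove divergence of the Euler scheme for stochastic differential equations. Here the noise is bounded, and the rare event is the absence of certain clients.

## 3 Problem Setup

We minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\mathbb R^d$, where $f_i(x)=\mathbb E_\xi F_i(x;\xi)$. A twice differentiable function $\phi$ is $(L_0,L_1)$-smooth if $\|\nabla^2\phi\|\le L_0+L_1\|\nabla \phi\|$ everywhere. We use the assumptions of [1].

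**Assumption 1.**

1. $f(x_0)-\inf f\le\Delta$.
2. $f$ and all $f_i$ are $(L_0,L_1)$-smooth.
3. $\|\nabla f_i(x)\|\le\kappa+\rho\|\nabla f(x)\|$ for all $i$ and $x$, where $\kappa\ge0$ and $\rho\ge1$.
4. Stochastic gradients use independent samples, are unbiased, and have error at most $\sigma$ almost surely.

Throughout, we write
$$p=\frac SN,\qquad \tau=\frac\gamma\eta,\qquad \Gamma=L_0+L_1\kappa+\rho L_1\tau,\qquad A_R=\frac1R\sum_{r=0}^{R-1}\|\nabla f(x_r)\|.$$
The Huber function is $\psi(t)=t^2$ for $0\le t\le\tau$ and $\psi(t)=2\tau t-\tau^2$ for $t>\tau$. For a vector $v$, we write $\psi(v)=\psi(\|v\|)$. The map $\mathrm{clip}$ is the projection onto the ball of radius $\tau$ about the origin.

## 4 Algorithm and Convergence Analysis

### 4.1 Main Challenges and the Two Clipping Rules

**Algorithm 1.** Let $G_0^i$ be the average of $I$ stochastic gradients of $f_i$ at $x_0$. For $r=0,1,\dots$:

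1. Set $G_r=\frac1N\sum_iG_r^i$. Draw a uniform cohort $\mathcal S_r\subset[N]$ of size $S$, independently of the past.
2. Each $i\in\mathcal S_r$ starts at $x^i_{r,0}=x_r$. For $k=0,\dots,I-1$, it computes $g=\nabla F_i(x^i_{r,k};\xi^i_{r,k})-G^i_r+G_r$ and obtains $x^i_{r,k+1}$ by subtracting the following from $x^i_{r,k}$.
   - **EPISODE++:** $\eta g$ if $\|G_r\|\le\tau$ (an *unclipped round*), and $\gamma g/\|g\|$ otherwise (a *normalized round*, with $0/0=0$).
   - **SCAFFOLDClip:** $\eta\,\mathrm{clip}(g)$.
3. Set $x_{r+1}=\frac1S\sum_{i\in\mathcal S_r}x^i_{r,I}$. For $i\in\mathcal S_r$, let $G^i_{r+1}$ be the average of that client's $I$ new stochastic gradients. The other entries are unchanged.

The initialization in [1] uses one stochastic gradient per client. Our lower bounds hold for either choice.

Over an unbounded horizon, entries become arbitrarily old, so no uniform bound on their errors is available. The usual mean-square potential is also unsuitable. Squared errors grow quadratically with the gradient norm, whereas the descent from a clipped step grows only linearly.

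### 4.2 Convergence Result

**Theorem 1.** *There are absolute constants $c_0,C>0$ such that the following holds. Suppose Assumption 1 holds and*
$$\tau\ge12\sigma,\qquad \eta I\Gamma\le c_0\,p. \tag{1}$$
*Let $\chi=1+N^2/S^3$. Then for every $R\ge1$, SCAFFOLDClip satisfies*
$$\frac1R\sum_{r=0}^{R-1}\mathbb E\,\psi(\nabla f(x_r))\le C\left(\frac{\Delta}{\eta IR}+\frac{\eta L_0\sigma^2}{S}+\chi\eta^2I\Gamma^2\sigma^2\right).$$
*If $\sigma=0$, then $\nabla f(x_r)\to0$ almost surely.*

**Corollary 1.** *With $\tau=12\sigma+\epsilon$ and a suitable $\eta$ independent of $R$, we have $\mathbb EA_R\le\epsilon$ for every $R\ge R_0$, where*
$$R_0=O\left(\frac{\Delta L_0\sigma^2}{SI\epsilon^4}+\frac{\Delta\Gamma\sigma\sqrt\chi}{\sqrt I\,\epsilon^3}+\frac{N\Delta\Gamma}{S\epsilon^2}\right).$$
*If $L_0,\sigma>0$ and $\epsilon$ is small, a suitable $I$ gives both*
$$R_0I=O\left(\frac{\Delta L_0\sigma^2}{S\epsilon^4}\right)\qquad\text{and}\qquad R_0=O\left(\frac{\chi S\Delta\Gamma^2}{L_0\epsilon^2}\right).$$

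This matches the iteration complexity of [1] and lowers the order of communication from $\epsilon^{-3}$ to $\epsilon^{-2}$. That order can also be reached by freezing the model until every client has reported. The corollary reaches it while moving on stale information in every round.

### 4.3 Proof Sketch

We measure the error of each stored gradient with $\psi$, which grows at the same rate as the descent from a clipped step. When the gradient is small, clipping is a nonexpansive perturbation of an unbiased step. When the gradient is large, the Lipschitz property of $\psi$ limits the new table error to a small multiple of $p\,\psi(\nabla f)$. Sampling removes a fraction $p$ of the table error in expectation, which is enough in both cases. The ages of the entries never enter the argument. Appendix A gives the proof.

## 5 Lower Bounds

### 5.1 Stale Clipping Decisions Blow Up

Consider the following one-dimensional instance:
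$$F_i(x;\xi)=\sigma\xi x\quad(i\le S),\qquad F_i(x;\xi)=\frac{L_0}{L_1^2}\big(\cosh(L_1x)-1\big)\quad(i>S), \tag{2}$$
where $\xi$ is a uniform sign. We call the first $S$ clients *flat* and the others *steep*. Every $f_i$ is convex, $f$ is strongly convex, and all of them are minimized at $0$. Since $\cosh\le1+|\sinh|$, Assumption 1 holds for all $\kappa\ge0$ and $\rho\ge N/(N-S)$.

**Theorem 2.** *Fix $1\le S<N$, $I\ge1$, $L_0,L_1,\sigma>0$, $\kappa\ge0$, $\rho\ge N/(N-S)$, $\tau\ge12\sigma$, and $x_0$. Run EPISODE++ on (2) with $\gamma=\eta\tau$, where $\eta I\Gamma\le p/60$. For all $B,X>0$ there is a constant $C$, independent of $\eta$ and $R$, with the following properties.*

*(a) If $R\ge C$ and $\eta\ge C\log\log R/\log R$, then $\mathbb P(A_R\le B)\le R^{-2}$. Consequently, for every fixed $\eta$, $A_R\to\infty$ almost surely.*

*(b) If $R\ge C$ and $\eta\ge C\log R/R$, then $\mathbb EA_R\ge e^R$.*

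*(c) If $I\ge2$ and $\eta$ is fixed, then almost surely, for all large $R$,*
$$\#\{r<R:|x_r|\le X\}\le(\log R)^{C/\eta}.$$

Every parameter choice allowed by [1, Theorem 1] meets the conditions on $\tau$ and $\eta I\Gamma$. That theorem implies $\tau\ge72\sigma$ and $\eta I\Gamma\le1/(90(K+1))$, and we have $K+1\ge(\log 2)/p$. There is no contradiction, because it also requires $\eta=O(1/\log R)$. Part (a) shows that this requirement is nearly optimal.

Part (b) applies at the horizons actually used in [1]. For fixed $I$, their tuning has $\eta=\Theta(\epsilon^2)$ and $R=\Theta(\epsilon^{-4})$. Part (c) shows that the long-run failure affects almost all iterates. By Theorem 1, none of these failures occurs for SCAFFOLDClip under (1).

The mechanism is as follows. While the steep clients are absent, the model drifts into a region where their gradients are huge, and $G_r$ stays small. The first steep client to return then takes $I$ unclipped steps, each exponentially longer than the last. Appendix B gives the proof.

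### 5.2 A Speed Limit for Both Rules

Since $\eta I\Gamma=\eta I(L_0+L_1\kappa)+\rho L_1\gamma I$, condition (1) holds for all small enough $\eta$ whenever $\gamma I\le c_0p/(2\rho L_1)$. Above a constant multiple of this value, no choice of $\eta$ helps.

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ such that the following holds. Let $\rho\ge C_1$, $S\le c_1N$, $L_1>0$, and*
$$\gamma I\ge C_1\frac{S}{\rho NL_1}.$$
*For every $\eta>0$, there is an instance on $\mathbb R^2$ that satisfies Assumption 1 with $\sigma=\kappa=L_0=0$ and has the following property. With probability at least $1-e^{-c_1N}$, both EPISODE++ and SCAFFOLDClip obey*
$$\|\nabla f(x_r)\|\ge\frac{\|\nabla f(x_0)\|}{100}\exp\left(\frac{Sr}{\rho N}\right)\qquad\text{for all } r\le e^{c_1N}.$$

For a concave client, the difference between its new and stored gradients pushes the model further in its current direction of travel. Stored gradients are typically $1/p$ rounds old, so this push has size about $\rho L_1\gamma I/p$ relative to the true gradient. Without clipping, a convex minority cancels the push on average. Clipping gives all clients steps of equal length, so the concave majority prevails. Appendix C gives the proof.

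## 6 Conclusion

Stale gradients can correct clipped updates indefinitely, provided the model moves $O(S/(\rho NL_1))$ per round. Letting them switch clipping off, as EPISODE++ does, causes eventual blow-up even at arbitrarily small fixed step sizes.

These are worst-case results, and they do not dispute the experiments of [1], in which EPISODE++ outperforms SCAFFOLDClip. Theorem 3 uses nonconvex clients, large $\rho$, and an exponentially long but finite horizon. The speed limit for convex clients remains open.

## A Deferred Proofs of the Upper Bound

### A.1 Notation and Preliminaries

Let $a=\eta I$ and $\theta=a\Gamma/p\le c_0$. In this appendix, $C$ denotes absolute constants that do not depend on $c_0$, and $c_0$ is taken sufficiently small.

The function $\psi$ is convex, increasing and $2\tau$-Lipschitz, and
$$\min(t^2,\tau t)\le\psi(t)\le\min(t^2,2\tau t),\qquad \min(t,2\tau)^2\le2\psi(t). \tag{3}$$
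The function $\sqrt\psi$ is concave and vanishes at $0$, so it is subadditive. Hence
$$\psi(s+t)\le\left(1+\tfrac p2\right)\psi(s)+\tfrac3p\psi(t),\qquad \psi(t_1+t_2+t_3)\le3\sum_j\psi(t_j). \tag{4}$$

Write $G_r^i=h_r^i+\nu_r^i$, where $h_r^i$ averages the true gradients and $\nu_r^i$ averages their noise. Define
$$e_r^i=\nabla f_i(x_r)-h_r^i,\qquad \Xi_r=\frac1N\sum_i\psi(e_r^i),\qquad n_r=\frac{\sigma^2}I+\frac1N\sum_i\|\nu_r^i\|^2.$$
Then $\Xi_0=0$ and $n_r\le2\sigma^2$. Let $\mathbb E_r$ denote expectation given the history before round $r$. Orthogonality of martingale differences gives $\mathbb E_r\|\nu^i_{r+1}\|^2\le(1-p)\|\nu_r^i\|^2+p\sigma^2/I$. Therefore $\mathbb En_r\le2\sigma^2/I$ for all $r$.

Fix a round $r$, and set $u=\nabla f(x_r)$ and $m=\max(\tau,\|u\|)$. For the analysis, generate local trajectories for all $N$ clients, independently of the cohort. All local iterates, and $x_{r+1}$, lie within distance $a\tau$ of $x_r$, and $L_1a\tau\le1/2$.

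For an $(L_0,L_1)$-smooth $\phi$, Grönwall's inequality shows that $L_0+L_1\|\nabla\phi\|$ grows by at most a factor $e^{L_1t}$ over distance $t$. On this ball, therefore,
$$\|\nabla^2f\|\le2(L_0+L_1\|u\|)\le\frac{2\Gamma m}\tau,\qquad\|\nabla^2f_i\|\le\frac{2\Gamma m}\tau. \tag{5}$$

Let $\zeta_k^i$ be the fresh gradient noise at local step $k$, and let $d_k^i=\nabla f_i(x_{r,k}^i)-\nabla f_i(x_r)$. With bars denoting averages over all clients, the corrected direction is
$$g_k^i=u+w_k^i+b_k^i,\qquad w_k^i=\zeta_k^i-\nu_r^i+\bar\nu_r,\qquad b_k^i=d_k^i+e_r^i-\bar e_r.$$
Note that $\|w_k^i\|\le3\sigma\le\tau/4$. Let $D_r$ and $B_r$ be the averages over $i\in[N]$ and $k<I$ of $\mathbb E_r\psi(d_k^i)$ and $\mathbb E_r\psi(b_k^i)$, respectively. By (4) and Jensen's inequality,
$$B_r\le3D_r+6\Xi_r. \tag{6}$$

Finally, $e_{r+1}^i=\tilde e^i+q^i$, where $q^i=\nabla f_i(x_{r+1})-\nabla f_i(x_r)$. Here $\tilde e^i=-\frac1I\sum_kd_k^i$ if $i\in\mathcal S_r$, and $\tilde e^i=e_r^i$ otherwise. Thus
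$$\frac1N\sum_i\mathbb E_r\psi(\tilde e^i)\le(1-p)\Xi_r+pD_r. \tag{7}$$

### A.2 Descent Inequality

**Lemma 1.** *Let $Z_r=\big(aL_0/S+\theta^2/S+\theta^2p^2\big)n_r$. For an absolute constant $C_*$,*
$$\mathbb E_rf(x_{r+1})\le f(x_r)-\frac a{32}\psi(u)+C_*a(\Xi_r+Z_r), \tag{8}$$
$$\mathbb E_r\Xi_{r+1}\le\left(1-\frac p4\right)\Xi_r+C_*p\big(\theta\psi(u)+Z_r\big). \tag{9}$$

*Proof.* **Case 1: $\|u\|>\tau/2$.** Here $\tau m\le4\psi(u)$. By (5), $\|d_k^i\|$ and $\|q^i\|$ are at most $2\theta pm$. Hence $D_r\le16\theta p\,\psi(u)$. The Lipschitz property of $\psi$ and (7) give
$$\mathbb E_r\Xi_{r+1}\le(1-p)\Xi_r+32\theta p\,\psi(u),$$
which proves (9).

If $\|b_k^i\|\le\|u\|/4$, then $\|g_k^i-u\|\le3\|u\|/4$. So $\langle u,g_k^i\rangle\ge\|u\|^2/4$, and clipping multiplies $g_k^i$ by at least $\tau/(2\|u\|)$. If instead $\|b_k^i\|>\|u\|/4$, then $\psi(b_k^i)\ge\tau\|u\|/32$, while $\langle u,\mathrm{clip}(g_k^i)\rangle\ge-\tau\|u\|$. In both cases,
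$$\langle u,\mathrm{clip}(g_k^i)\rangle\ge\frac{\tau\|u\|}8-36\psi(b_k^i)\ge\frac{\psi(u)}{16}-36\psi(b_k^i).$$
By (5), the second-order Taylor term is at most $\Gamma a^2\tau m\le4a\theta\psi(u)$. Therefore
$$\mathbb E_rf(x_{r+1})\le f(x_r)-\frac a{16}\psi(u)+36aB_r+4a\theta\psi(u).$$
Now (6) and the bound on $D_r$ give (8).

**Case 2: $\|u\|\le\tau/2$.** Here $m=\tau$, $\psi(u)=\|u\|^2$ and $\|u+w_k^i\|\le\tau$. Since projection is nonexpansive,
$$\mathrm{clip}(g_k^i)=u+w_k^i+\tilde b_k^i,\qquad\|\tilde b_k^i\|^2\le\min(\|b_k^i\|,2\tau)^2\le2\psi(b_k^i).$$
Sum the local steps and separate the four terms $u$, $\zeta$, $\bar\nu-\nu^i$ and $\tilde b$. The average of $\mathbb E_r\|x_{r,k}^i-x_r\|^2$ is then at most $4a^2(\|u\|^2+n_r+2B_r)$. By (5),
$$D_r\le16\theta^2p^2(\|u\|^2+n_r+2B_r).$$
Combining this with (6) and rearranging gives
$$D_r\le C\theta^2p^2(\|u\|^2+n_r+\Xi_r),\qquad B_r\le C\Xi_r+C\theta^2p^2(\|u\|^2+n_r). \tag{10}$$

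The average of $w_k^i$ over the cohort and the local steps has conditional mean zero and second moment at most $n_r/S$. The corresponding average of $\tilde b_k^i$ has second moment at most $2B_r$. Hence
$$\mathbb E_r\langle u,x_{r+1}-x_r\rangle\le-\frac a2\|u\|^2+aB_r,\qquad \mathbb E_r\|x_{r+1}-x_r\|^2\le3a^2\left(\|u\|^2+\frac{n_r}S+2B_r\right). \tag{11}$$
Taylor's theorem and (5) give
$$\mathbb E_rf(x_{r+1})\le f(x_r)-\frac a2\|u\|^2+aB_r+3a\theta(\|u\|^2+2B_r)+3a^2(L_0+L_1\|u\|)\frac{n_r}S.$$
Since $L_1^2n_r\le\Gamma^2$, Young's inequality gives $3a^2L_1\|u\|n_r\le\frac a8\|u\|^2+18a\theta^2p^2n_r$. Together with (10), this proves (8).

Finally, $\psi(q^i)\le4\Gamma^2\|x_{r+1}-x_r\|^2$. By (4), (7) and (11),
$$\mathbb E_r\Xi_{r+1}\le\left(1-\frac p2\right)\Xi_r+2pD_r+36\theta^2p\left(\|u\|^2+\frac{n_r}S+2B_r\right).$$
Substituting (10) proves (9). ∎

### A.3 Proof of Theorem 1

Let $V_r=f(x_r)-\inf f+4C_*a\,\Xi_r/p$. Then $V_r\ge0$ and $V_0\le\Delta$. Each $V_r$ is integrable because the steps are bounded. If $4C_*^2c_0\le1/64$, Lemma 1 gives
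$$\mathbb E_rV_{r+1}\le V_r-\frac a{64}\psi(\nabla f(x_r))+CaZ_r.$$
Also, $\mathbb EZ_r\le2\eta L_0\sigma^2/S+2\chi\eta^2I\Gamma^2\sigma^2$. Summing over $r$ proves the bound. If $\sigma=0$, then $\sum_r\psi(\nabla f(x_r))$ has finite expectation, so its terms tend to zero almost surely. ∎

### A.4 Proof of Corollary 1

For a small absolute constant $c$, take
$$\eta=c\min\left\{\frac p{I\Gamma},\ \frac{S\epsilon^2}{L_0\sigma^2},\ \frac\epsilon{\Gamma\sigma\sqrt{\chi I}}\right\}.$$
For $R\ge C\Delta/(\eta I\epsilon^2)$, Jensen's inequality and Theorem 1 give $\psi(\mathbb EA_R)\le\epsilon^2=\psi(\epsilon)$. This proves the first claim.

For the second, take $I=\lceil L_0^2\sigma^2/(\chi S^2\Gamma^2\epsilon^2)\rceil$, with $\epsilon$ small enough that the fraction is at least $1$. Then use $\chi S\ge N/S$ and $\Gamma\ge L_0$. ∎

## B Deferred Proof of Theorem 2

Rescale so that $L_0=L_1=1$, which leaves $\eta I\Gamma$ unchanged. Steep clients then have gradient $\sinh x$, and $f'(x)=(1-p)\sinh x$. Both $\eta$ and $\gamma I$ are at most $1/60$. Constants in this appendix may depend on all fixed parameters, but not on $\eta$, $D$ or $R$.

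**Lemma 2.** *For every $X>0$ there is $C_X\ge1$ with the following property. Let $D\ge C_X\log(1/\eta)$ and $\ell=C_XD/\eta$, and suppose $|x_r|\le X$. Then there is an event, determined by the next $\ell$ rounds and of conditional probability at least $e^{-\ell}$, on which some $r'\in[r,r+\ell]$ satisfies*
$$|f'(x_{r'})|\ge\exp(e^{D/3}).$$
*If $I\ge2$, then on this event the iterates also remain outside $[-X,X]$ for at least $\exp(e^{D/3})$ rounds starting from $r'$.*

*Proof.* We prescribe the cohorts, and some noise signs, for $O(D/\eta)$ rounds. Each round follows its prescription with conditional probability at least $2^{-N-SI}$, which gives the probability bound. By enlarging $C_X$, we may assume that $D$ exceeds any required constant.

**Step 1: Reach an unclipped round.** Let $n=\lceil N/S\rceil$. Until an unclipped round occurs, cycle through $n$ cohorts that cover $[N]$.

Suppose rounds $r,\dots,t$ are all normalized and $t\ge r+n$. Then every query point used in the current table or in round $t$ is within distance
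$$\omega=(n+1)\gamma I\le\frac{\tau}{20\Gamma}\le\frac1{20}$$
of $x_t$. Put $m=\max(\tau,|f'(x_t)|)$. We have $\cosh x_t\le1+\rho|f'(x_t)|\le\Gamma m/\tau$. So for $|z-x_t|\le\omega$,
$$|\sinh z-\sinh x_t|\le\omega e^\omega\cosh x_t\le m/18. \tag{12}$$
Since $\sigma\le m/12$, every stored or fresh gradient of client $i$ is within $m/12$ of $f_i'(x_t)$. Thus $|G_t-f'(x_t)|\le m/12$, and $|g-f'(x_t)|\le m/4$ at every local step.

As $|G_t|>\tau$, we have $|f'(x_t)|\ge11m/12$. Every $g$ therefore has the sign of $x_t$. Also $|x_t|>\omega$, since otherwise (12) with $z=0$ would give $|f'(x_t)|\le m/18$. Hence $|x_{t+1}|=|x_t|-\gamma I$.

It follows that an unclipped round occurs within $2n+X/(\gamma I)+1=O(1/\eta)$ rounds. Call the first one $t$. It satisfies $|x_t|\le X+1$.

**Step 2: Drift without clipping.** Let $W=\frac1N\sum_{i>S}G_t^i$, so that $|W|\le\tau+p\sigma$. Choose a sign $s$ opposite to that of $W$ if $|W|\ge2p\sigma$, and equal to it otherwise. Either sign works if $W=0$. Then $v=W+sp\sigma$ satisfies $p\sigma\le|v|\le\tau$.

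Let $k=\lceil(D+X+2)/(\eta Ip\sigma)\rceil$. In rounds $t,\dots,t+k$, prescribe the flat cohort and all noise signs equal to $s$. Round $t$ moves the model by at most $1$. In the remaining $k$ rounds, both the table average and every direction $g$ equal $v$. So $z=x_{t+k+1}$ satisfies $|z|\ge D$, and the next round is unclipped.

**Step 3: A steep client returns.** Let $H=\max_{i>S}|G_t^i|$ and $U=|\sinh z|+H$. For $i>S$, put $b_i=\mathrm{sign}(z)G_t^i$, and let $j$ minimize $b_i$. Note that $|\sum_{i>S}b_i|\le2N\tau$.

If $b_j\ge0$, all $b_i$ lie in $[0,2N\tau]$. If $b_j<0$, then $H\le2N\tau+N|b_j|$. In both cases $-b_j\ge H/N-4N\tau$, and so
$$|\sinh z-G_t^j+v|\ge U/N-5N\tau\ge U/(2N).$$

Prescribe the cohort $\{1,\dots,S-1,j\}$. The local iterates of client $j$ are $z_0=z$ and
$$z_{l+1}=z_l-\eta(\sinh z_l-G_t^j+v).$$
Since $U\ge e^{|z|}/4\ge e^D/4$, the hypothesis on $D$ gives $\eta\ge U^{-1/4}$. Hence
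$$|z_1|\ge \frac{U^{3/4}}{2N}-\log(4U)\ge U^{2/3}\ge e^{D/2}.$$
Whenever $|z_l|\ge U^{2/3}$, both $U$ and $1/\eta$ are at most $|z_l|^2$. By induction,
$$|z_{l+1}|\ge\tfrac\eta2\sinh|z_l|\ge e^{|z_l|/2}\qquad(1\le l<I). \tag{13}$$
The flat clients move by at most $1$. So the next global iterate $x'$ satisfies $|x'|\ge|z_I|/(2S)\ge e^{D/2}/(2S)$. This proves the gradient bound.

**Step 4: The return is slow when $I\ge2$.** Let $Y=\sinh|z_{I-1}|$. By (13), the earlier gradients of client $j$ in this round are bounded by $2|z_{I-1}|^3$, and so are all other table entries. The new entry of $j$ therefore has modulus in $[Y/(2I),Y]$ and dominates the table. So the table average exceeds $\tau$ in modulus until a steep client is next sampled. Also, $Y\le2|z_I|/\eta\le2(2S|x'|)^3$.

We claim that the next $\lfloor|x'|/2\rfloor$ rounds are normalized. As long as they are, all query points have the sign of $x'$ and modulus at least $|x'|/2$. All newly written steep entries then have a common sign and modulus at least
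$$\sinh(|x'|/2)>N(Y+\tau).$$
The table average therefore continues to exceed $\tau$ in modulus, and the claim follows by induction. Finally,
$$|x'|/2\ge\frac{\exp(e^{D/2}/2)}{4S}\ge\exp(e^{D/3})+X+1.\qquad∎$$

*Proof of Theorem 2.* Fix $X$, and suppose that $R$ is large and $\eta\ge1/\log R$. Apply Lemma 2 with $D=\max(C_X,6)\log\log R$, so that $\exp(e^{D/3})\ge R^2$.

Start a trial at the first visit to $[-X,X]$. Start each later trial at the first visit more than $\ell$ rounds after the previous start. A trial succeeds if the event of Lemma 2 occurs. Let $n=\lceil2e^\ell\log R\rceil$. The probability that the first $n$ trials all take place and all fail is at most $(1-e^{-\ell})^n\le R^{-2}$.

Let $T_R$ count the visits to $[-X,X]$ before round $R$. If $T_R>n(\ell+1)$, then $n+1$ trials start before $R$. So with probability at least $1-R^{-2}$,
$$T_R\le n(\ell+1)\qquad\text{or}\qquad A_R\ge R. \tag{14}$$
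If $I\ge2$, a success prevents any further trial from starting before $R$, so the first alternative holds with this probability.

**(a)** Choose $X$ with $f'(X)=2B$. For large $C$, the hypothesis on $\eta$ gives $\ell\le\frac12\log R$, and hence $n(\ell+1)\le R/2$. Either alternative in (14) then gives $A_R>B$. The almost sure limit follows from the Borel–Cantelli lemma, applied for each integer $B$.

**(c)** For large $R$, we have $n(\ell+1)\le(\log R)^{C/\eta}$. Apply the Borel–Cantelli lemma again.

**(b)** Apply Lemma 2 once, at $r=0$, with $X=1+|x_0|$ and $D=\eta R/(2C_X)$. For large $C$, we have $D\ge\max(C_X,6)\log R$ and $\eta\ge1/R$, so the lemma applies with $\ell=R/2$. Therefore $\mathbb EA_R\ge e^{-R/2}e^{R^2}/R\ge e^R$. ∎

## C Deferred Proof of Theorem 3

### C.1 The Instance

Fix a smooth nondecreasing $\varphi:\mathbb R\to(0,1]$ with $\varphi(w)=e^w$ for $w\le-1$ and $\varphi(w)=1$ for $w\ge0$. Define
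$$w(s,y)=y+2\sqrt{1+s^2},\qquad k(s)=\cosh s-\tfrac15\sqrt{1+s^2},$$
$$F(s,y)=\varphi(w)k(s)+\frac1{10}\int_{-\infty}^{w}\varphi(t)\,dt.$$
Then $F>0$, and on $\Omega=\{w\ge0\}$ we have $\nabla F=(\sinh s,\,1/10)$.

To check smoothness, note that $k>0$, that $k'$ has the sign of $s$, and that $|k'|\ge\frac45|\sinh s|$. We have
$$\partial_yF=\varphi'k+\frac\varphi{10}\ge\frac\varphi{10},\qquad\partial_sF=\varphi k'+\frac{2s}{\sqrt{1+s^2}}\,\partial_yF.$$
The two terms of $\partial_sF$ have the same sign, so $\|\nabla F\|\ge\varphi(w)\cosh(s)/10$.

The first two derivatives of $w$ are bounded. Also $\varphi'$ and $\varphi''$ are $O(\varphi)$, and $k,k',k''$ are $O(\cosh s)$. Hence $\|\nabla^2F\|\le C_F\|\nabla F\|$ for an absolute constant $C_F$.

Set
$$c=\rho/40,\qquad\lambda=200/c,\qquad h=\lambda p,\qquad\beta=h/(\gamma I).$$
For suitable $c_1$ and $C_1$, the hypotheses give $p\le10^{-5}$, $\lambda\le10^{-2}$ and $C_F\beta\le L_1$.

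Fix $A>10\tau$ and let $f(x)=(A/\beta)F(\beta x)$, with $\beta x_0=(-1,3)$. A translation accommodates any other initial point. Split the clients into a minority $P$ of size $\lfloor N/10\rfloor$ and a majority $Q$. Put $f_i=c_if$, where
$$c_i=-c\quad(i\in Q),\qquad c_i=\frac{N+c|Q|}{|P|}\quad(i\in P).$$
The $c_i$ average to $1$ and satisfy $|c_i|\le\rho$. Every $f_i$, and $f$ itself, is $(0,L_1)$-smooth. We use exact gradients, so Assumption 1 holds.

### C.2 Sampling Estimates

Let $n=\lceil10^{-4}/p\rceil$, $J=\lfloor1/(20p)\rfloor$ and $\delta_0=10^{-5}$. Call a participation in round $r$ *bad* if the client is in $P$ or participated in one of the preceding $J$ rounds. Call it *good* otherwise. For $T\in\{P,Q\}$ and $0\le t\le r$, let $\pi_r^T(t)$ be the fraction of $T$ absent from all $t$ rounds preceding round $r$.

**Lemma 3.** *With probability at least $1-e^{-c_1N}$, the following hold up to round $e^{c_1N}$.*

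*(i) In any $n$ consecutive rounds, at most one fifth of the participations are bad.*

*(ii) For every $r$ and $T\in\{P,Q\}$, we have $\sum_{t=0}^r|\pi_r^T(t)-(1-p)^t|\le\delta_0/p$.*

*Proof.* (i) Suppose a fraction $q$ of the clients is marked. The number $Z$ of marked clients in a uniform cohort satisfies $\mathbb Ee^{\mu(Z-qS)}\le e^{\mu^2S/8}$ for all real $\mu$ [15]. Given the past, the fraction of clients whose participation would be bad is at most $1/10+Jp\le3/20$. Iterating the bound over a window shows that it violates (i) with probability at most $e^{-nS/200}=e^{-\Omega(N)}$.

(ii) Fix $r$, and let $t_j\le r$ be the length of client $j$'s current absence. Then $\mathbb P(t_j\ge t)=(1-p)^t$ for $t\le r$.

We use the following facts from [16]. Membership indicators of independent uniform subsets of fixed size are negatively associated. Nonincreasing functions of disjoint groups of these indicators, such as the $t_j$, are also negatively associated. Consequently,
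$$\mathbb E\prod_j\phi_j(t_j)\le\prod_j\mathbb E\phi_j(t_j)$$
for nonnegative functions $\phi_j$ that are all nondecreasing or all nonincreasing. In particular, Hoeffding's inequality applies to $\pi_r^T(t)$.

Let $b=\log(8/\delta_0)$ and $t_*=\lceil b/p\rceil$. For each $t\le\min(t_*,r)$, the deviation in (ii) is at most $\delta_0/(4(b+1))$, except with probability $2e^{-\Omega(N)}$. These terms contribute at most $\delta_0/(4p)$.

For the remaining terms, first note that $\sum_{t>t_*}(1-p)^t\le\delta_0/(8p)$. Next, $p\sum_{t>t_*}\pi_r^T(t)$ is the average over $T$ of $X_j=p(t_j-t_*)_+$. Since $\mathbb P(X_j>x)\le e^{-b-x}$, we have $\mathbb Ee^{X_j/2}\le1+\delta_0/8$. So this average exceeds $\delta_0/2$ with probability at most $e^{-|T|\delta_0/8}$.

The three contributions total less than $\delta_0/p$. A union bound over $r$ and $t$ completes the proof for small $c_1$, using $N\ge1/c_1$. ∎

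### C.3 The Trajectory

Work on the event of Lemma 3, in the coordinates $(s,y)=\beta x$. As long as all queries lie in $\Omega$, we can write $G_r^i=Ac_i(m_i,1/10)$, where $m_i$ averages $\sinh s$ over the client's latest query points. With $\mu_r=\frac1N\sum_ic_im_i$,
$$G_r=A\big(\mu_r,\,1/10\big),\qquad g=A\big(c_i(\sinh s-m_i)+\mu_r,\ 1/10\big). \tag{15}$$
Both norms exceed $\tau$. The two algorithms therefore take the same normalized steps, and each client moves at most $h$ per round.

We prove two claims by induction on $r$: all queries lie in $\Omega$, and each good participation increases the client's first coordinate by at least $0.9h$. Assume both claims hold before round $r$.

**Past motion.** By Lemma 3(i), each full window of $n$ rounds advances $s$ by at least $(0.8\cdot0.9-0.2)nh\ge nh/2$. Hence
$$s_{q'}-s_q\ge\tfrac h2(q'-q)-\tfrac32nh\qquad(0\le q\le q'\le r). \tag{16}$$
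Our parameters give
$$\left(\tfrac32n+2\right)h\le2\cdot10^{-4}\lambda. \tag{17}$$
Since $\|G_r\|>\tau$, the steps in round $r$ have length at most $\gamma$ in the original coordinates. Every local iterate in this round thus has $s\ge-1.01+hr/2$ and $y\ge3-h(r+1)$. It follows that $w\ge y+2s>0$, which proves the first claim.

By (16) and (17), all first coordinates visited through round $r$ lie in $[-1.01,\,s_r+0.01]$. On this interval, $\cosh$ is at most $2\cosh s_r$.

**The table average is accurate.** Let $u_q=\sinh s_q$. Let $q_i$ be the last round before $r$ in which client $i$ participated, with $q_i=0$ if there is none. Both $|m_i-u_{q_i}|$ and $|u_{q+1}-u_q|$, for $q<r$, are at most $2h\cosh s_r$. Telescoping gives
$$\frac1{|T|}\sum_{i\in T}u_{q_i}=u_r-\sum_{t=0}^{r-1}\pi_r^T(t)\,(u_{r-t}-u_{r-t-1}).$$
Let $E$ be the last sum with $\pi_r^T(t)$ replaced by $(1-p)^t$. Then $|E|\le2\lambda\cosh s_r$. By Lemma 3(ii), the average of $m_i$ over either group is within $2h(1+\delta_0/p)\cosh s_r$ of $u_r-E$.

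The weights of the two group averages in $\mu_r$ sum to $1$, and their absolute values sum to at most $3c$. Using $ch=200p$, we obtain
$$|\mu_r-\sinh s_r|\le2\big(\lambda+600(p+\delta_0)\big)\cosh s_r\le0.1\cosh s_r. \tag{18}$$

**Good clients keep moving right.** Let client $i$ have a good participation in round $r$. Let $s$ be the first coordinate of any of its local iterates.

Suppose $r\ge J$. Then $q_i\le r-J$. By (16) and (17), every point entering $m_i$ has first coordinate at most $s_r-0.024\lambda$. Since $s\ge s_r-h$,
$$c(\sinh s-m_i)\ge c(0.024\lambda-h)e^{-0.024\lambda}\cosh s_r\ge4\cosh s_r.$$
With (18), the first coordinate of $g/A$ is at most $-2.9\cosh s_r$.

Suppose instead that $r<J$. Then $i$ has not yet participated, so $m_i=\sinh(-1)$. Also $|s_r+1|\le\lambda/20$, which gives $\sinh s_r\le-0.75\cosh s_r$. By (16) and (17), $s\ge-1-2\cdot10^{-4}\lambda$, so
$$-c(\sinh s-m_i)\le0.08\cosh s_r.$$
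With (18), the first coordinate of $g/A$ is at most $-0.57\cosh s_r$.

In both cases, $g/A$ has first coordinate at most $-1/2$ and second coordinate $1/10$. Each normalized step therefore increases $s$ by at least $0.9h/I$. This completes the induction.

Finally, (16) gives $s_r\ge-1.01+hr/2$. Since $\|\nabla f(x_0)\|\le1.2A$ and $h/2=4000p/\rho$,
$$\|\nabla f(x_r)\|\ge\frac A{10}\cosh s_r\ge\frac A{20}e^{-1.01}e^{hr/2}\ge\frac{\|\nabla f(x_0)\|}{100}\,e^{pr/\rho}.\qquad∎$$
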